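\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tL}{\widetilde L}
\DeclareMathOperator{\im}{im}

\title{Sparsification of Simplicial Filtrations at All Scales\\ via Local Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
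Spectral sparsification replaces a simplicial complex by a reweighted subcomplex whose $k$-th up-Laplacian is the same up to a factor $1\pm\eps$. Complexes built from data usually come as filtrations, and we ask for one choice of $(k+1)$-simplices and weights that works at every scale and also preserves homology in degrees up to $k$. For every unweighted filtration we determine the least possible size, up to a factor depending only on $k$ and $\eps$: it is the total relative growth of the degrees of the $k$-simplices. For fixed $k\ge1$, it follows that a Vietoris--Rips filtration with $m_k$ simplices of order $k$, in doubling dimension $D$, has such a sparsifier with $O(Dm_k/\eps^2)$ simplices. The linear dependence on $D$ is necessary. For arbitrary sets of $n$ points in $\R^2$ or $\R^3$ and fixed $k\ge1$, a randomized algorithm builds one with $O(m_k\log n/\eps^2)$ simplices in expected time $\tO(n+m_k/\eps^2)$. It does not list the $(k+1)$-simplices, uses no linear algebra and assumes nothing about the spectrum. Finally, wherever a Euclidean point cloud is densely sampled, we show that the effective resistance of a simplex is the sum of the reciprocal degrees of its faces, up to a second-order error.
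\end{abstract}

\section{Introduction}

Hodge Laplacians carry spectral methods from graphs over to simplicial complexes. The main obstacle to using them is size: a complex on $n$ points can have about $n^{k+1}$ simplices of order $k$, while its $k$-th Laplacian is assembled from about $n^{k+2}$ simplices of order $k+1$. Spectral sparsification removes most of the latter and reweights the rest.

The standard source of dense complexes is the Vietoris--Rips construction, which raises two further issues. First, the appropriate scale is rarely known, so one works with the whole filtration. Sparsifiers computed separately at different scales are not nested, and do not form a filtration. Second, the input is a point cloud. An algorithm that starts by listing all $(k+1)$-simplices has already paid the cost that sparsification was meant to avoid. We therefore ask how many simplices are needed to sparsify all scales at once, and whether they can be found in time close to their number.

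\paragraph{Related Work}
Write $m_k$ for the number of $k$-simplices. Spielman and Srivastava \cite{SS} sparsify graphs by sampling edges according to effective resistance. Osting, Palande and Wang \cite{OPW} extend this to a single complex, keeping $O(\eps^{-2}m_k\log m_k)$ simplices, and the method of \cite{BSS} removes the logarithm. The resistances are expensive to compute. General row sampling reads the whole boundary matrix and solves linear systems of dimension $m_k$ \cite{CLMMPS}. Such systems are as hard as general sparse ones \cite{DKPZ}, and the recent general solver \cite{Kelner} has a running time bound that is at least quadratic.

Our starting point is the work of Savostianov, Schaub, Guglielmi and Tudisco \cite{SSGT}. They express the resistance of a simplex as the mass of its local density of states away from zero, and approximate this mass by a kernel-ignoring polynomial expansion. Their cost estimate for accuracy $\delta$ is $O(\delta^{-3}m_{k+1}^4m_k^{-3})$ per complex, with a constant that depends on the regularity of the smoothed densities. Their main benchmark is a family of planar Vietoris--Rips filtrations.

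Online row sampling \cite{CMP,WY,GKPZZ} approximates every prefix of a sequence of vectors, so it applies to filtrations. Its size bounds carry at least one logarithmic factor, and it reads every vector. On the topological side, Sheehy \cite{Sheehy} approximates Vietoris--Rips barcodes with $O(n)$ simplices in bounded doubling dimension. Koyama, M\'emoli, Robins and Turner \cite{KMRT} preserve the degree-one barcode exactly by keeping one triangle for each component of the lune of an edge. Neither construction controls the Laplacian. For graphs, sampling by numbers of common neighbors is studied in \cite{Le}, and the approximation of resistances by reciprocal degrees in random geometric graphs is due to \cite{LRH}.

\paragraph{Overview of Approach and Main Results}
The relevant quantity for a filtration is the resistance of each simplex at the scale where it appears. We show that, in total, these resistances are determined by degrees, however small the nonzero eigenvalues may be. The proof combines a local lower bound on each resistance with a determinant bound on their sum. It identifies the optimal size of a sparsifier with the \emph{degree growth}
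\begin{equation}\label{eq:growth}
\Gamma=\sum_{\tau}\sum_{j}\frac{\deg_j(\tau)-\deg_{j-1}(\tau)}{\deg_j(\tau)} .
\end{equation}
Here $\tau$ runs over the $k$-simplices, $\deg_j(\tau)$ counts the $(k+1)$-simplices containing $\tau$ at step $j$, and $0/0=0$.

In a Vietoris--Rips filtration with $k\ge1$, a typical $k$-simplex is born together with a substantial fraction of its eventual cofaces, which makes $\Gamma$ small. The apexes of these cofaces split into a bounded number of cliques, and it suffices to sample a few from each clique. An inversion turns this sampling task into halfspace range searching in the original dimension.

\paragraph{Contributions}
All input complexes are unweighted, and $0<\eps\le1/2$.
\begin{itemize}
\item[\textbf{(i)}] For every filtration and every $k\ge0$, the least size of a sparsifier valid at all scales lies between $\Gamma/(3(k+2))$ and $400(k+2)\eps^{-2}\Gamma$ (Theorem~\ref{thm:optimal}).
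\item[\textbf{(ii)}] For fixed $k\ge1$, Vietoris--Rips filtrations in doubling dimension $D$ have sparsifiers of size $O(\eps^{-2}Dm_k)$. For fixed $\eps$ this is optimal in the worst case (Theorem~\ref{thm:rips}).
\item[\textbf{(iii)}] For fixed $k\ge1$ and any $n$ points in $\R^2$ or $\R^3$, a sparsifier of size $O(\eps^{-2}m_k\log n)$ can be built, with high probability, in expected time $\tO(n+\eps^{-2}m_k)$ on a real RAM. In any other fixed dimension $d$ the time increases by $\tO(m_k^{1/d}m_{k+1}^{1-1/d})$ (Theorems~\ref{thm:sampling} and~\ref{thm:time}).
\item[\textbf{(iv)}] In densely sampled regions of $\R^d$, each individual resistance is given by degrees up to a second-order error (Theorem~\ref{thm:local}).
\end{itemize}
For dense planar instances at fixed accuracy, the estimate of \cite{SSGT} is of order $n^{k+5}$ for one scale. Result (iii) treats all scales in time $\tO(n^{k+1})$, which is the cost of writing down the $k$-skeleton up to logarithmic factors.

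\paragraph{Outline}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:sparse} states the problem and reduces it to resistances. Section~\ref{sec:degrees} determines the optimal size, and Section~\ref{sec:fast} gives the fast algorithm. Section~\ref{sec:local} treats densely sampled clouds, and Section~\ref{sec:discussion} discusses limitations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $A\approx_\eps B$ if $(1-\eps)B\preceq A\preceq(1+\eps)B$. The pseudo-inverse is $A^\dagger$, and $x_+=\max(x,0)$. Constants in $O(\cdot)$ may depend on $k$ and, for points in $\R^d$, on $d$. Dependence on the doubling dimension $D$ is always displayed. The notation $\tO$ also hides powers of $\log n$. Throughout, $h=k+2$ is the number of faces of a $(k+1)$-simplex.

\subsection{Laplacian Operators and Effective Resistance}
Let $\K$ be a finite simplicial complex. For an oriented $(k+1)$-simplex $\sigma$, let $b_\sigma=\partial\sigma\in\mathbb Z^{m_k}$ be its column in the boundary matrix $B_{k+1}$. The up-Laplacian is $L=\sum_\sigma b_\sigma b_\sigma^\top$, and its diagonal entries are the degrees $\deg(\tau)$. Put
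\[
r_\K(\sigma)=b_\sigma^\top L^\dagger b_\sigma,\qquad
s_\K(\sigma)=\sum_{\tau\text{ face of }\sigma}\frac1{\deg(\tau)} .
\]
The first number is the \emph{effective resistance}. Let $\mu_\sigma$ be the \emph{local density of states}, that is, the spectral measure of $B_{k+1}^\top B_{k+1}$ at the basis vector $\sigma$. Then $r_\K(\sigma)=\mu_\sigma(\R\setminus\{0\})$ \cite{SSGT}. We mostly use the least-squares description
\begin{equation}\label{eq:thomson}
r_\K(\sigma)=\min\{\|y\|^2:\ y\text{ a real $(k+1)$-chain of }\K,\ \partial y=b_\sigma\}.
\end{equation}
It shows that resistances are at most $1$ and do not increase when simplices are added.

\begin{lemma}\label{lem:lower}
With $s=s_\K(\sigma)$, we have $r_\K(\sigma)\ge s/(1+s)\ge s-s^2$.
\end{lemma}
\begin{proof}
Let $f(\tau)=b_\sigma(\tau)/\deg(\tau)$ on the faces of $\sigma$, and $f=0$ elsewhere. Then $b_\sigma^\top f=s$. Any other $(k+1)$-simplex contains at most one face of $\sigma$, so
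\[
f^\top Lf=s^2+\sum_{\tau\text{ face of }\sigma}\frac{\deg(\tau)-1}{\deg(\tau)^2}\le s^2+s .
\]
Since $b_\sigma\in\im L$, the Cauchy--Schwarz inequality gives $s^2\le r_\K(\sigma)f^\top Lf$.
\end{proof}

\subsection{Filtrations}
A \emph{filtration} is a sequence of complexes $\K_0\subseteq\dots\subseteq\K_J=\K$, where $\K_0$ has no $(k+1)$-simplices. Many simplices may enter in one step. Let $j(\sigma)$ be the step at which $\sigma$ enters, and let $L_j$ be the up-Laplacian of $\K_j$, extended by zero to $\R^{m_k}$. The counts $m_i$ refer to $\K$. We abbreviate $M=m_{k+1}$ and write $m\le m_k$ for the number of $k$-simplices of positive degree in $\K$. The values \emph{at birth} are
\[
r(\sigma)=r_{\K_{j(\sigma)}}(\sigma),\qquad s(\sigma)=s_{\K_{j(\sigma)}}(\sigma).
\]
Exchanging sums in \eqref{eq:growth} gives $\Gamma=\sum_\sigma s(\sigma)$. Also $\Gamma\ge m$, since the first nonzero term for each $\tau$ equals $1$.

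Let $P$ be a metric space with $n$ points, distances $|xy|$ and closed balls $B(x,a)$. It has \emph{doubling dimension} at most $D\ge1$ if every ball is covered by at most $2^D$ balls of half the radius. Greedy clustering with radius $a/3$ then splits any subset of a ball of radius $a$ into at most $\kappa=2^{3D}$ classes of diameter less than $a$.

Order the pairs of points by length, breaking ties in a fixed way. In the \emph{Vietoris--Rips filtration}, $\K_j$ is the clique complex of the first $j$ pairs. We may stop at any index $J$. Every usual Vietoris--Rips complex contained in $\K_J$ occurs in this sequence. For a simplex $\tau$ with at least two vertices, let $e(\tau)$ be its last edge. Its \emph{lune} is
\[
\Lambda(\tau)=\{z\notin\tau:\ zu\text{ precedes }e(\tau)\text{ for all }u\in\tau\}.
\]
Thus $|\Lambda(\tau)|$ is the degree of $\tau$ at the step where it enters. The lune splits into at most $\kappa$ \emph{classes} of diameter less than $|e(\tau)|$. All pairs inside a class precede $e(\tau)$.

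\section{Sparsification of Filtrations}\label{sec:sparse}

\begin{problem}\label{prob}
Given a filtration and $\eps\in(0,1/2]$, find weights $w_\sigma\ge0$ on the $(k+1)$-simplices, with small support $S$, such that for every $j$:
\begin{enumerate}
\item $\tL_j:=\sum_{j(\sigma)\le j}w_\sigma b_\sigma b_\sigma^\top\approx_\eps L_j$;
\item the vectors $b_\sigma$ with $\sigma\in S\cap\K_j$ generate the same subgroup of $\mathbb Z^{m_k}$ as those with $\sigma\in\K_j$.
\end{enumerate}
\end{problem}

We call a solution an \emph{$\eps$-sparsifier} of \emph{size} $|S|$. The sparsified filtration consists of the $k$-skeleta of the $\K_j$ together with the simplices in $S\cap\K_j$. The weights do not depend on $j$.

\begin{remark}
A sparsifier preserves several other objects.
\begin{enumerate}[label=(\alph*)]
\item By condition 2, its inclusion into the original filtration induces isomorphisms on homology in degrees at most $k$, with any coefficients. These barcodes are preserved exactly.
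\item For $i\le j$, the persistent up-Laplacian is the Schur complement of $L_j$ onto the $k$-simplices of $\K_i$ \cite{MWW}. Its quadratic form is a partial minimum of that of $L_j$, so it is preserved within $1\pm\eps$.
\item If each simplex is weighted by a nonnegative nonincreasing function of its birth time, such as a Gaussian of its diameter, the Laplacian is a nonnegative combination of the $L_j$. One sparsifier therefore serves all such kernels.
\item For $z>0$ we have $\int\frac{\lambda}{\lambda+z}\,d\mu_\sigma(\lambda)=b_\sigma^\top(L_j+zI)^{-1}b_\sigma$ in $\K_j$. Substituting $\tL_j$ approximates this transform of the local density of states, and its limit $r_{\K_j}(\sigma)$ as $z\to0$, within factors $(1\pm\eps)^{-1}$.
\end{enumerate}
\end{remark}

Algorithm~\ref{alg:barrier} adapts the online barrier method of Cohen, Musco and Pachocki \cite{CMP}. The change is that the barriers receive the slack $\eta L_j$ for the whole of step $j$ in advance. As a result, each simplex is charged only its resistance at the \emph{end} of its step. This is what later saves a logarithmic factor.

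\begin{algorithm}[t]
\caption{Barrier sampling for a filtration}\label{alg:barrier}
\begin{algorithmic}[1]
\REQUIRE simplices $\sigma_1,\dots,\sigma_M$ in filtration order, boundaries $b_1,\dots,b_M$, accuracy $\eps$
\STATE $\eta\gets\eps/4$, \quad $\alpha\gets\eta(hM)^{-m}$
\STATE write $X^\pm_{i,j}=\alpha I+\eta L_j+\sum_{l\le i}\bigl(\eta\pm(1-w_l)\bigr)b_lb_l^\top$
\FOR{$i=1$ to $M$}
\STATE $p_i\gets\min\bigl\{1,\ \frac2\eta\max_\pm b_i^\top(X^\pm_{i-1,j(\sigma_i)})^{-1}b_i\bigr\}$
\STATE $w_i\gets1/p_i$ with probability $p_i$, and $w_i\gets0$ otherwise
\ENDFOR
\STATE add $\eta$ to $w_i$ whenever $b_i$ is not an integer combination of $b_1,\dots,b_{i-1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:barrier}
Algorithm~\ref{alg:barrier} always returns an $\eps$-sparsifier. Its expected size is at most $64\eps^{-2}\sum_\sigma r(\sigma)+hm$.
\end{theorem}
\begin{proof}
We show by induction on $i$ that, for both signs and every $j\ge j(\sigma_i)$,
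\begin{equation}\label{eq:super}
X^\pm_{i,j}\succ0,\qquad
\E\bigl[(X^\pm_{i,j})^{-1}\mid w_1,\dots,w_{i-1}\bigr]\preceq(X^\pm_{i-1,j})^{-1}.
\end{equation}
Put $X=X^\pm_{i-1,j}\succ0$, $x=b_i^\top X^{-1}b_i$ and $\xi=\eta\pm(1-w_i)$, so that $X^\pm_{i,j}=X+\xi b_ib_i^\top$. If $p_i=1$, then $\xi=\eta$ and \eqref{eq:super} is clear. Otherwise $x\le\eta p_i/2$, because $X^\pm_{i-1,j}$ increases with $j$. As $\xi\ge-1/p_i$, we get $1+\xi x\ge1/2$. This proves positivity, and
\[
(X+\xi b_ib_i^\top)^{-1}=X^{-1}-\frac{\xi}{1+\xi x}X^{-1}b_ib_i^\top X^{-1}.
\]
Conditionally on the past, $\E\xi=\eta$ and $\E\xi^2=\eta^2+1/p_i-1\le1/p_i$. Hence
\[
\E\frac{\xi}{1+\xi x}=\E\Bigl[\xi-\frac{\xi^2x}{1+\xi x}\Bigr]\ge\eta-\frac{2x}{p_i}\ge0,
\]
which proves \eqref{eq:super}.

Iterating gives $\E(X^\pm_{i-1,j})^{-1}\preceq(\alpha I+\eta L_j)^{-1}$ for $j=j(\sigma_i)$. Therefore $\E p_i\le4\eta^{-2}r(\sigma_i)=64\eps^{-2}r(\sigma_i)$.

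Before the last line of the algorithm, positivity at the end of step $j$ says that $\pm(\tL_j-L_j)\preceq\alpha I+2\eta L_j$. The product of the nonzero eigenvalues of $L_j$ is a positive integer, and each is at most $\operatorname{tr}L_j\le hM$. So each is at least $\alpha/\eta$. Since $\tL_j$ vanishes on $\ker L_j$, we obtain $\tL_j\approx_{3\eta}L_j$. The last line adds a matrix between $0$ and $\eta L_j$, and it enforces condition 2.

It remains to count the indices changed in that line. Let $Q$ be the set of indices at which the rank of $b_1,\dots,b_i$ increases. Choose a set $F$ of rows such that the square submatrix $B_{FQ}$ of $B_{k+1}$ is nonsingular. Let $H_i$ be the group generated by $b_1,\dots,b_i$ and all $b_l$ with $l\in Q$. The $b_l$ with $l\in Q$ and $l>i$ are linearly independent modulo the span of $b_1,\dots,b_i$. Hence each changed index $i\notin Q$ has $[H_i:H_{i-1}]\ge2$. Projection onto the rows $F$ is injective on $H_M$, so Hadamard's inequality gives
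\[
[H_M:H_0]\le|\det B_{FQ}|\le h^{m/2}.
\]
At most $m+\frac m2\log_2h\le hm$ indices are changed.
\end{proof}

\section{Sparsification Measure via Local Degrees}\label{sec:degrees}

\subsection{Resistance and Degree Growth}
A single resistance can be much larger than $s(\sigma)$, as for a bridge between two large cliques. The next lemma bounds the total discrepancy along an arbitrary insertion order.

\begin{lemma}\label{lem:amortized}
Insert the $(k+1)$-simplices of any complex one at a time, in any order $\sigma_1,\dots,\sigma_M$. Let $r_i$ and $s_i$ be the values of $r$ and $s$ for $\sigma_i$ just after its insertion. Then
\[
\sum_i(s_i-r_i)_+\le2hm,\qquad \sum_i(r_i-s_i)_+\le(2h+1)m .
\]
\end{lemma}
\begin{proof}
As the cofaces of $\tau$ are inserted, its degree takes the values $1,2,\dots,\deg(\tau)$. By Lemma~\ref{lem:lower} and Cauchy--Schwarz,
\[
\sum_i(s_i-r_i)_+\le\sum_is_i^2\le h\sum_\tau\sum_{l=1}^{\deg(\tau)}l^{-2}\le2hm .
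\]
The second inequality follows from the first once we prove $\sum_ir_i\le m+\sum_is_i$. For this we use a determinant and integrality, as in \cite{CMP,WY}.

Take $Q$ and $F$ as in the preceding proof. Let $c_i\in\R^Q$ be the coordinate vector of $b_i$ in the basis $(b_l)_{l\in Q}$. It is supported on indices at most $i$. The matrix
\[
C_i=I+\sum_{l\le i,\ l\notin Q}c_lc_l^\top
\]
is the direct sum of $\sum_{l\le i}c_lc_l^\top$ on these indices and the identity on the others. Formula \eqref{eq:thomson} is invariant under a change of basis, so $r_i=c_i^\top C_i^{-1}c_i$. For $i\notin Q$ this gives
\[
\det C_{i-1}/\det C_i=1-r_i\le e^{-r_i}.
\]
The principal submatrix of $L$ on $F$ is $L_{FF}=B_{FQ}C_MB_{FQ}^\top$, and $\det B_{FQ}$ is a nonzero integer. Hadamard's inequality now yields
\[
\sum_{i\notin Q}r_i\le\log\det C_M\le\log\det L_{FF}\le\sum_{\tau\in F}\log\deg(\tau)\le\sum_\tau\sum_{l=1}^{\deg(\tau)}\frac1l=\sum_is_i .
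\]
The indices in $Q$ contribute at most $m$.
\end{proof}

We pass to steps with many simplices by ordering each step at random.

\begin{proposition}\label{prop:total}
For every filtration,
\[
\frac{\Gamma}{h+1}\le\sum_\sigma r(\sigma)\le2\Gamma+(4h+2)m .
\]
\end{proposition}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:lower} and $s(\sigma)\le h$.

For the upper bound, draw independent uniform variables $U_\sigma\in[0,1]$, and insert the simplices in the lexicographic order of $(j(\sigma),U_\sigma)$. Let $r'_\sigma$ and $s'_\sigma$ be the values just after insertion. By monotonicity $r(\sigma)\le r'_\sigma$, so
\begin{equation}\label{eq:random}
U_\sigma r(\sigma)\le U_\sigma s'_\sigma+(r'_\sigma-s'_\sigma)_+ .
\end{equation}
Let $\tau$ be a face of $\sigma$ and $N=\deg_{j(\sigma)}(\tau)$. Given $U_\sigma=u$, the degree of $\tau$ just after the insertion of $\sigma$ stochastically dominates $1+\operatorname{Bin}(N-1,u)$. Moreover,
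\[
\E\frac1{1+\operatorname{Bin}(N-1,u)}=\frac{1-(1-u)^N}{Nu}\le\frac1{Nu}.
\]
Thus $\E[U_\sigma s'_\sigma]\le s(\sigma)$. Sum \eqref{eq:random}, take expectations and apply Lemma~\ref{lem:amortized}. The result is $\frac12\sum_\sigma r(\sigma)\le\Gamma+(2h+1)m$.
\end{proof}

\subsection{The Optimal Size}

\begin{theorem}[Size through degree growth]\label{thm:optimal}
For every filtration, every $k\ge0$ and every $\eps\in(0,1/2]$, the least size of an $\eps$-sparsifier lies between
\[
\frac{\Gamma}{3(k+2)}\qquad\text{and}\qquad\frac{400(k+2)\,\Gamma}{\eps^2}.
\]
Algorithm~\ref{alg:barrier} meets the upper bound in expectation. The lower bound uses only the spectral condition in Problem~\ref{prob}.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:barrier}, Proposition~\ref{prop:total} and $m\le\Gamma$, the expected size is at most $64\eps^{-2}(4h+4)\Gamma+h\Gamma\le400h\eps^{-2}\Gamma$.

Conversely, fix a sparsifier and a $k$-simplex $\tau$. Call a step \emph{active} if a simplex of $S$ containing $\tau$ enters at that step. The entry $(\tL_j)_{\tau\tau}$ changes only at active steps, and it stays within $1\pm\eps$ of $\deg_j(\tau)$. So the first step of positive degree is active. Also, from an active step until just before the next one, or until the end, the degree grows by a factor of at most $(1+\eps)/(1-\eps)\le3$.

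Each term of \eqref{eq:growth} is at most $1$, and at most $\log(\deg_j(\tau)/\deg_{j-1}(\tau))$. An active step and the inactive steps following it therefore contribute at most $1+\log3<3$. Each simplex of $S$ has $h$ faces, so $\Gamma\le3h|S|$.
\end{proof}

\subsection{Vietoris--Rips Filtrations}

\begin{theorem}\label{thm:rips}
Fix $k\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Every Vietoris--Rips filtration in doubling dimension at most $D$, stopped at any scale, has $\Gamma=O(Dm_k)$. It therefore has an $\eps$-sparsifier of size $O(\eps^{-2}Dm_k)$.
\item There is $c_k>0$ such that, for all sufficiently large $D$, there are arbitrarily large spaces of doubling dimension at most $D$ whose full filtration has no $\frac12$-sparsifier of size less than $c_kDm_k$. This holds even if edges of equal length enter together.
\end{enumerate}
\end{theorem}

For $u\ge1$, call a $k$-simplex $\tau$ \emph{$u$-thin} if $|\Lambda(\tau)|+1\le\deg_J(\tau)/u$. Part (a) rests on a tail bound.

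\begin{lemma}\label{lem:thin}
For fixed $k\ge1$ there is $A=2^{O(D)}$ such that, for every $u\ge1$, at most $Am_k/\sqrt u$ simplices are $u$-thin.
\end{lemma}
\begin{proof}
Let $t$ be the length of the last edge of $\K$. Let $N(x)$ count the neighbors of $x$ in $\K$, including $x$ itself. If $\tau$ is thin, then $|\Lambda(\tau)|+1\le N(x)/u$ for every $x\in\tau$.

\emph{The case $k\ge2$.} Given a thin $\tau$, choose $x\in e(\tau)$ and $w\in\tau\setminus e(\tau)$, and put $\rho=\tau\setminus\{w\}$. Then $w\in\Lambda(\rho)$, and the other members of its class lie in $\Lambda(\tau)$. So this class has at most $N(x)/u$ members. For given $x$ there are at most $N(x)^{k-1}$ choices of $\rho$, and then at most $\kappa N(x)/u$ choices of $w$. The number of thin simplices is thus at most
\[
\frac\kappa u\sum_xN(x)^k,
\]
where $x$ runs over the vertices of $k$-simplices. The neighborhood of such an $x$ contains a clique of size $g\ge N(x)/\kappa$. Hence $x$ lies in at least
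\[
\max\Bigl\{1,\binom{g-1}k\Bigr\}\ge\Bigl(\frac g{k+1}\Bigr)^k
\]
simplices of order $k$. It follows that $\sum_xN(x)^k\le(k+1)^{k+1}\kappa^km_k$, as required.

\emph{The case $k=1$.} We disregard isolated points, also when counting points in balls. Then $\sum_xN(x)\le4m_1$. Name the ends of each thin edge $xy$ so that $N(y)\le N(x)$. Call the edge \emph{light} if $|B(x,|xy|/4)|<N(x)/\sqrt u$, and \emph{heavy} otherwise.

Fix $x$, and let $a$ be the least radius with $|B(x,a)|\ge N(x)/\sqrt u$. Every light edge $xy$ has length less than $4a$. Fewer than $N(x)/\sqrt u$ of them have length less than $a$. For the others, cover $B(x,4a)$ by at most $2^{4D}$ sets of diameter less than $a$. If $g$ of these edges end in one set, the last of them has the other $g-1$ endpoints in its lune. Hence $g\le N(x)/u$. In total there are at most $4(1+2^{4D})m_1/\sqrt u$ light edges.

Now fix $y$, and consider the balls $B(x,|xy|/4)$ of the heavy edges $xy$. Each has at least $N(y)/\sqrt u$ points and lies in $B(y,2t)$. Suppose that the balls of $x_1,\dots,x_g$ share a point, and that $x_gy$ is the last of these edges. Then $|x_lx_g|\le|x_gy|/2$, so $x_l\in\Lambda(x_gy)$ for all $l<g$. Hence $g\le N(y)/u$. By double counting, there are at most $|B(y,2t)|/\sqrt u$ heavy edges $xy$.

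Finally, partition the points greedily into clusters of radius $t/3$, of sizes $n_1,n_2,\dots$. Each cluster is a clique of $\K$ and is within distance $2t$ of at most $2^{O(D)}$ clusters. Since $2n_in_l\le n_i^2+n_l^2$,
\[
\sum_y|B(y,2t)|\le2^{O(D)}\sum_in_i^2\le2^{O(D)}\sum_xN(x)\le2^{O(D)}m_1. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rips}]
(a) The first positive degree of $\tau$ is at least $\max\{1,|\Lambda(\tau)|\}$. So $\tau$ contributes at most
\[
1+\log2+\Bigl(\log\frac{\deg_J(\tau)}{|\Lambda(\tau)|+1}\Bigr)_+
\]
to $\Gamma$. By Lemma~\ref{lem:thin}, with $A\ge1$,
\[
\Gamma\le2m_k+m_k\int_1^\infty\min\{1,A/\sqrt u\}\,\frac{du}u=(4+2\log A)\,m_k=O(Dm_k).
\]
Now apply Theorem~\ref{thm:optimal}.

(b) Put $g=\lfloor2^D/h\rfloor$ and take any integer $\nu\ge1$. The space has $h$ parts, each consisting of $g$ clusters. A cluster consists of $\nu$ equally spaced points on a segment of length at most $1/2$. Points in different clusters have distance
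\begin{itemize}
\item $2$, if they lie in the same part;
\item $1$, if they lie in two different parts among the first $k+1$;
\item $1+l/(2g)$, if one lies in cluster $l$ of the last part and the other lies outside that part.
\end{itemize}
These values lie in $[1,2]$ and depend only on the clusters, so they define a metric. A ball of radius less than $1$ lies in one cluster and is covered by three balls of half the radius. A larger ball is covered by $hg$ such balls. The doubling dimension is therefore at most $D$.

There are $(n/h)^{k+1}$ simplices $\tau$ with one vertex in each of the first $k+1$ parts. At scale $1+l/(2g)$, where $0\le l\le g$, each has degree $(k+1)(\nu-1)+l\nu$. Hence
\[
\Gamma\ge\Bigl(\frac nh\Bigr)^{k+1}\sum_{l=1}^g\frac1{k+1+l}\ge\frac{m_k}{h^{k+1}}\log\frac gh .
\]
The claim follows from Theorem~\ref{thm:optimal}.
\end{proof}

\begin{remark}
Taking $\nu=1$ shows that general metrics can require $\Omega(m_k\log n)$ simplices. The assumption $k\ge1$ is also needed. For $k=0$ and distinct distances, the full filtration has $\Gamma=n\sum_{l<n}1/l$, even for points on a line.
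\end{remark}

\section{Efficient Sampling in Vietoris--Rips Filtrations}\label{sec:fast}

Algorithm~\ref{alg:barrier} inverts large matrices. We now avoid linear algebra altogether, at the price of a factor $\log n$ in the size and an exponential dependence on the dimension. Throughout this section $k\ge1$ is fixed.

\subsection{Sampling from Lunes}

\begin{lemma}\label{lem:coface}
Let $\tau$ be a $k$-simplex, let $C$ be a class of $\Lambda(\tau)$, and let $z\in C$. Then $r(\tau\cup\{z\})\le h/|C|$.
\end{lemma}
\begin{proof}
Put $\sigma=\tau\cup\{z\}$. For each $z'\in C\setminus\{z\}$, the simplex $\sigma\cup\{z'\}$ lies in $\K_{j(\sigma)}$. Its $h$ faces other than $\sigma$, with suitable signs, form a chain $y_{z'}$ with boundary $b_\sigma$. These chains have disjoint supports. The chain
\[
y=\frac{h\sigma+\sum_{z'}y_{z'}}{h+|C|-1}
\]
has boundary $b_\sigma$ and $\|y\|^2=h/(h+|C|-1)$. Apply \eqref{eq:thomson}.
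\end{proof}

Fix a total order of the points. In Algorithm~\ref{alg:lune}, each lune is split into at most $\kappa$ classes. The classes and the probabilities are chosen deterministically, and $c\ge1$ is an absolute constant.

\begin{algorithm}[t]
\caption{Lune sampling}\label{alg:lune}
\begin{algorithmic}[1]
\REQUIRE a Vietoris--Rips filtration on $n$ points, order $k\ge1$, accuracy $\eps$
\STATE $q\gets9\eps^{-2}\log(2n^{k+4})$; all weights are implicitly zero
\FOR{each $k$-simplex $\tau$ and each nonempty class $C$ of $\Lambda(\tau)$}
\STATE choose $p$ with $\min\{1,q/|C|\}\le p\le\min\{1,cq/|C|\}$
\STATE add $1/k$ to the weight of $\tau\cup\{\min C\}$
\STATE for each other $z\in C$, independently with probability $p$, add $1/(kp)$ to the weight of $\tau\cup\{z\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sampling}
With probability at least $1-2/n$, Algorithm~\ref{alg:lune} returns an $\eps$-sparsifier such that, for every $j$,
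\[
|S\cap\K_j|=O\bigl(\kappa\,\eps^{-2}\,m_k(\K_j)\log n\bigr).
\]
\end{theorem}
\begin{proof}
\emph{Spectrum.} A $(k+1)$-simplex $\sigma$ has exactly $k$ representations $\tau\cup\{z\}$ with $z\in\Lambda(\tau)$, one for each $z\in\sigma\setminus e(\sigma)$. Hence $\E\tL_j=L_j$. The matrix $L_j^{\dagger/2}\tL_jL_j^{\dagger/2}$ is a sum of independent positive semidefinite terms, and its mean is the identity on $\im L_j$. By Lemma~\ref{lem:coface} and monotonicity, each term that is not deterministic has norm at most
\[
\frac{r_{\K_j}(\sigma)}{kp}\le\frac h{|C|}\cdot\frac{|C|}{kq}\le\frac3q .
\]
Deterministic terms can be split into pieces obeying the same bound. By the matrix Chernoff inequality \cite{Tropp}, $\tL_j\approx_\eps L_j$ fails with probability at most $2m_ke^{-\eps^2q/9}\le n^{-3}$. There are at most $n^2$ steps.

\emph{Size.} In each representation, $\tau$ and $\sigma$ enter at the same step. So the number of representations selected in $\K_j$ is a sum of independent indicators, with mean at most $\kappa(1+cq)m_k(\K_j)$. It exceeds twice this bound with probability at most $e^{-q/3}\le n^{-3}$.

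\emph{Homology.} This part is a version of the lune argument of \cite{KMRT}. We show that $b_\sigma$ is an integer combination of boundaries of simplices in $S\cap\K_{j(\sigma)}$. Use induction on the pair $(e(\sigma),z)$, ordered lexicographically, where $z=\min(\sigma\setminus e(\sigma))$. Let $z'$ be the least point in the class of $z$ in $\Lambda(\sigma\setminus\{z\})$. If $z'=z$, then $\sigma\in S$.

Otherwise $z'<z$, and $\sigma\cup\{z'\}$ is a simplex with last edge $e(\sigma)$. Consider any of its faces other than $\sigma$. Either it omits an end of $e(\sigma)$ and so has an earlier last edge, or it has the same last edge and contains $z'$. In both cases its pair is smaller. The identity $\partial\partial(\sigma\cup\{z'\})=0$ completes the induction.
\end{proof}

\subsection{Computational Complexity}
We work on a real RAM that can sample geometric random variables. For points in $\R^d$ we assume that all distances are distinct. A symbolic perturbation \cite{EM} achieves this, and it only selects a way of breaking ties. We use two standard data structures.

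\begin{fact}\label{fact:range}
A set of $N$ points in $\R^d$, with $d$ fixed, can be preprocessed deterministically in time $\tO(N)$ so that the following holds for any query halfspace.
\begin{enumerate}[label=(\alph*)]
\item If $d\le3$ and the halfspace contains $a$ of the points, one finds in time $\tO(1)$ a stored array of at most $c_0(a+1)$ distinct points that includes them. Here $c_0$ is an absolute constant \cite{MatR,CT}.
\item For any $d$, one finds in time $\tO(N^{1-1/d})$ disjoint stored arrays whose union is the set of points in the halfspace \cite{MatP}.
\end{enumerate}
\end{fact}
Arrays are returned by their positions and lengths. In (a), one builds shallow cuttings for the levels $1,2,4,\dots$ and returns the conflict list of a cell containing the dual query point, in the first cutting that has such a cell. In (b), the arrays are canonical subsets of a partition tree.

\begin{theorem}\label{thm:time}
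Fix $k\ge1$ and $d$. Given any $n$ points in $\R^d$ and a final scale $t\le\infty$, Algorithm~\ref{alg:lune} can be run with $\kappa=O(1)$ in expected time
\[
\tO\bigl(n+\eps^{-2}m_k\bigr)\quad\text{if }d\le3,\qquad
\tO\bigl(n+\eps^{-2}m_k+m_k^{1/d}m_{k+1}^{1-1/d}\bigr)\quad\text{if }d\ge4 .
\]
In a metric space of doubling dimension $D$, given the $(k+1)$-skeleton and a distance oracle, it can be run with $\kappa=2^{3D}$ in time $\tO(\kappa(m_k+m_{k+1}))$.
\end{theorem}
\begin{proof}
For the last statement, list the lunes, which have total size $km_{k+1}$, and cluster each greedily. Now let the points lie in $\R^d$.

\emph{The $k$-skeleton.} Use a grid whose cells have diameter $t/2$, with a single cell if $t=\infty$. Let $n_i$ be the numbers of points in the nonempty cells. Each cell is a clique and is within distance $t$ of $O(1)$ cells. Testing all tuples of at most $k+1$ points from nearby cells takes time $\tO(\sum_in_i^{k+1})=\tO(n+m_k)$. We thus obtain, for every $(k-1)$-simplex $\rho$, the set
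\[
V_\rho=\{z\notin\rho:\rho\cup\{z\}\in\K\}.
\]
These sets satisfy $\sum_\rho|V_\rho|=(k+1)m_k$.

\emph{The classes.} For a $k$-simplex $\tau$, write $e(\tau)=xy$ with $x<y$, and put $\rho=\tau\setminus\{y\}$. Following Yao \cite{Yao}, partition the directions at $x$ into $O(1)$ cones of angular diameter less than $\pi/3$. Two points $z,z'$ in one cone satisfy $|zz'|<\max\{|xz|,|xz'|\}$. We may therefore take the intersections of $\Lambda(\tau)$ with the cones as classes. The class in the cone $Y$ is
\[
C=\Bigl\{z\in V_\rho\cap Y:\ \max_{u\in\rho}|uz|<|xy|\ \text{ and }\ |yz|<|xy|\Bigr\}.
\]
Fix $\rho$, $x$ and $Y$, and regard $y$ as a query. If $V_\rho\cap Y$ is sorted by $\max_{u\in\rho}|uz|$, the first condition selects a prefix. The second describes a ball whose boundary passes through the \emph{fixed} point $x$. The classical inversion at $x$ (cf.~\cite{Brown}) turns it into a halfspace in $\R^d$:
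\[
|yz|<|xy|\quad\Longleftrightarrow\quad\Bigl\langle y-x,\ \frac{z-x}{\|z-x\|^2}\Bigr\rangle>\frac12 .
\]

\emph{Sampling.} Build a balanced binary tree on the sorted list. At each node store the structure of Fact~\ref{fact:range} for the inverted points below it. Preprocessing takes time $\tO(|V_\rho|)$, and a prefix is a disjoint union of $O(\log n)$ nodes.

For $d\le3$, query these nodes. Inspect each returned array of length at most $c_0$, and discard it if it misses $C$. Every remaining array contains $a\ge1$ points of $C$ and has length at most $2c_0a$. These arrays are disjoint and cover $C$, so their total length $\ell$ satisfies $|C|\le\ell\le2c_0|C|$. For $d\ge4$, part (b) of the fact gives such arrays with $\ell=|C|$.

If $\ell>0$, put $p=\min\{1,2c_0q/\ell\}$. This is a valid choice with $c=2c_0$. Select each array entry independently with probability $p$ by geometric skips, and reject the entries outside $C\setminus\{\min C\}$. The expected number of selected entries is $O(q)$.

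The same queries decide whether $C$ is empty. To find $\min C$, build the structure for each dyadic interval of $V_\rho\cap Y$ in the order of the points, and use binary search. This costs one more logarithmic factor.

\emph{Total cost.} There are $O(m_k)$ classes, which proves the bound for $d\le3$. For $d\ge4$, the queries cost $\tO(\sum_\rho|V_\rho|^{2-1/d})$. Each $V_\rho$ splits into $O(1)$ cliques, and two points of one clique span a $(k+1)$-simplex with $\rho$. Hence $\sum_\rho|V_\rho|^2=O(m_k+m_{k+1})$. H\"older's inequality gives
\[
\sum_\rho|V_\rho|^{2-1/d}\le\Bigl(\sum_\rho|V_\rho|\Bigr)^{1/d}\Bigl(\sum_\rho|V_\rho|^2\Bigr)^{1-1/d}=O\bigl(m_k+m_k^{1/d}m_{k+1}^{1-1/d}\bigr). \qedhere
\]
\end{proof}

\section{Resistances in Densely Sampled Point Clouds}\label{sec:local}

Sparsification needs only upper bounds on resistances, whereas \cite{SSGT} also asks for accurate values. For densely sampled clouds, degrees supply these as well. The next theorem is a higher-order counterpart of the graph result of \cite{LRH}. Its hypothesis concerns only a neighborhood of the simplex.

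\begin{theorem}\label{thm:local}
Let $\K$ be the Vietoris--Rips complex of a finite set $P\subset\R^d$ at scale $t$, and let $\sigma$ be a $(k+1)$-simplex, where $k\ge0$. Let $\Omega_\sigma$ be the convex hull of the points of $P$ within distance $t$ of some vertex of $\sigma$. Suppose that every ball of radius $t/(4h)$ centered in $\Omega_\sigma$ contains at least $\nu\ge1$ points of $P\setminus\sigma$. Then
\[
\Bigl|r_\K(\sigma)-\sum_{\tau\text{ face of }\sigma}\frac1{\deg(\tau)}\Bigr|\le\frac{8h^2}{\nu^2}.
\]
\end{theorem}
\begin{proof}
For $a\in\Omega_\sigma$, let $Z(a)$ be the set of points of $P\setminus\sigma$ within distance $t/(4h)$ of $a$. For a face $\tau$, let $W_\tau=\{v\notin\sigma:\tau\cup\{v\}\in\K\}$, so that $|W_\tau|=\deg(\tau)-1$. The barycenter $o$ of $\sigma$ is within $(1-1/h)t$ of each vertex of $\sigma$. Hence $Z(o)\subseteq W_\tau$ and $|W_\tau|\ge\nu$. Lemma~\ref{lem:lower} now gives $r_\K(\sigma)\ge s_\K(\sigma)-h^2/\nu^2$.

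For the upper bound we construct a chain. Let $v\in W_\tau$. The midpoint $a_v=(v+o)/2$ lies in $\Omega_\sigma$ and is within $(1-1/(2h))t$ of each vertex of $\tau$. So $Z(a_v)\subseteq W_\tau$. Also $|vo|\le(1+1/h)t\le3t/2$. Every point of $Z(a_v)$ is therefore within distance $3t/4+t/(2h)\le t$ of $v$ and of every point of $Z(o)$.

Choose $v$ uniformly in $W_\tau$, then $w$ uniformly in $Z(a_v)$, and independently $z$ uniformly in $Z(o)$. Put
\[
\varphi_\tau=\E\bigl([z,w]+[w,v]\bigr),
\]
where a degenerate edge is zero. This is a $1$-chain in the link of $\tau$. Its boundary is $\pi_\tau-\pi$, where $\pi_\tau$ and $\pi$ are the uniform distributions on $W_\tau$ and $Z(o)$. In each of the two steps, any ordered pair has probability at most $\nu^{-2}$. Thus $\|\varphi_\tau\|_\infty\le2\nu^{-2}$ and $\|\varphi_\tau\|_1\le2$, which gives $\|\varphi_\tau\|^2\le4\nu^{-2}$.

Orient the faces so that $\partial\sigma=\sum_\tau\tau$. Using joins and the augmented boundary, define
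\[
y=\pi*\partial\sigma+\sum_\tau\partial(\varphi_\tau*\tau)=\sum_\tau\pi_\tau*\tau+\sum_\tau\varphi_\tau*\partial\tau .
\]
The first expression shows that $\partial y=\partial\sigma$. In the second, the chains $\pi_\tau*\tau$ have disjoint supports, consisting of simplices with $k+1$ vertices in $\sigma$. The chains $\varphi_\tau*\partial\tau$ are supported on simplices with $k$ vertices in $\sigma$, and each such simplex occurs for at most two faces $\tau$. Consequently
\[
\|y\|^2\le\sum_\tau\frac1{\deg(\tau)-1}+2(h-1)\sum_\tau\|\varphi_\tau\|^2\le s_\K(\sigma)+\frac h{\nu^2}+\frac{8h(h-1)}{\nu^2}.
\]
Apply \eqref{eq:thomson}.
\end{proof}

\begin{corollary}
Fix $k$ and a probability density on a convex body $\Omega\subset\R^d$ that is bounded above and away from zero. Draw $n$ independent points, and let $t\le\operatorname{diam}\Omega$ satisfy $nt^d\ge C\log n$, with $C$ sufficiently large. With probability $1-O(1/n)$, every $(k+1)$-simplex at scale $t$ satisfies
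\[
r_\K(\sigma)=\bigl(1+O(1/(nt^d))\bigr)\,s_\K(\sigma).
\]
On the same event, the probability vectors $\mathbf p\propto r_\K$ and $\widehat{\mathbf p}\propto s_\K$ satisfy $\|\mathbf p-\widehat{\mathbf p}\|_\infty\le\delta/m_{k+1}$ with $\delta=O(1/(nt^d))$. The constants depend on $k$, $\Omega$ and the density.
\end{corollary}
\begin{proof}
By convexity, a ball of radius comparable to $t$ centered in $\Omega$ has probability $\Theta(t^d)$. Apply Chernoff's inequality to the balls of radii $t/(8h)$ and $2t$ around the $O(t^{-d})$ points of a $t/(8h)$-net of $\Omega$. With the stated probability, Theorem~\ref{thm:local} applies to every $\sigma$ with $\nu=\Theta(nt^d)$, and all degrees of faces are $\Theta(nt^d)$. So $s_\K(\sigma)=\Theta(1/(nt^d))$ for every $\sigma$, and both claims follow.
\end{proof}

The last bound is the accuracy criterion of \cite{SSGT}. In this regime it is met without computing any spectral moment.

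\section{Discussion}\label{sec:discussion}

For fixed order and accuracy, the diagonal of the up-Laplacian determines, up to a constant factor, how many simplices are needed to preserve its spectrum along an unweighted filtration. For Vietoris--Rips filtrations of bounded doubling dimension and $k\ge1$, this number is linear in $m_k$, just as for a single complex. In the plane and in space, a sparsifier with one extra logarithmic factor can be built in time nearly linear in the size of the $k$-skeleton.

The results have several limits. The size $O(\eps^{-2}Dm_k)$ is attained by Algorithm~\ref{alg:barrier}, which takes polynomially many arithmetic operations, and we do not know how to attain it in nearly linear time. For $d\ge4$ our running time is sublinear in $m_{k+1}$ on dense instances, but it is not nearly linear in $m_k$. Our lower bounds do not address the dependence on $\eps$. The fast algorithm relies on the cliques in lunes, so it does not apply to arbitrary complexes or arbitrary simplex weights, which the method of \cite{SSGT} accepts. Finally, we have not implemented the algorithms, and a numerical comparison with the kernel-ignoring decomposition remains to be made.

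\begin{thebibliography}{99}\small

\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput., 41 (2012).

\bibitem{Brown} K.~Q. Brown, \emph{Voronoi diagrams from convex hulls}, Inform. Process. Lett., 9 (1979).

\bibitem{CT} T.~M. Chan and K.~Tsakalidis, \emph{Optimal deterministic algorithms for 2-d and 3-d shallow cuttings}, Discrete Comput. Geom., 56 (2016).

\bibitem{CLMMPS} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford, \emph{Uniform sampling for matrix approximation}, in Proc. ITCS, 2015.

\bibitem{CMP} M.~B. Cohen, C.~Musco, and J.~Pachocki, \emph{Online row sampling}, arXiv:1604.05448, 2016.

\bibitem{DKPZ} M.~Ding, R.~Kyng, M.~Probst Gutenberg, and P.~Zhang, \emph{Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets}, arXiv:2202.05011, 2022.

\bibitem{EM} H.~Edelsbrunner and E.~P. M\"ucke, \emph{Simulation of simplicity: a technique to cope with degenerate cases in geometric algorithms}, ACM Trans. Graph., 9 (1990).

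\bibitem{GKPZZ} G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao, and G.~Z\"ocklein, \emph{An online sparsification algorithm from the book}, arXiv:2607.23098, 2026.

\bibitem{Kelner} J.~A. Kelner, \emph{Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations}, arXiv:2609.38101, 2026.

\bibitem{KMRT} M.~A. Koyama, F.~M\'emoli, V.~Robins, and K.~Turner, \emph{Faster computation of degree-1 persistent homology using the reduced Vietoris--Rips filtration}, arXiv:2307.16333.

\bibitem{Le} C.~M. Le, \emph{Edge sampling using local network information}, J. Mach. Learn. Res., 22 (2021).

\bibitem{LRH} U.~von Luxburg, A.~Radl, and M.~Hein, \emph{Hitting and commute times in large random neighborhood graphs}, J. Mach. Learn. Res., 15 (2014).

\bibitem{MatP} J.~Matou\v sek, \emph{Efficient partition trees}, Discrete Comput. Geom., 8 (1992).

\bibitem{MatR} J.~Matou\v sek, \emph{Reporting points in halfspaces}, Comput. Geom., 2 (1992).

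\bibitem{MWW} F.~M\'emoli, Z.~Wan, and Y.~Wang, \emph{Persistent Laplacians: properties, algorithms and implications}, arXiv:2012.02808, 2020.

\bibitem{OPW} B.~Osting, S.~Palande, and B.~Wang, \emph{Spectral sparsification of simplicial complexes for clustering and label propagation}, arXiv:1708.08436, 2017.

\bibitem{SSGT} A.~Savostianov, M.~T. Schaub, N.~Guglielmi, and F.~Tudisco, \emph{Efficient sparsification of simplicial complexes via local densities of states}, arXiv:2502.07558, 2025.

\bibitem{Sheehy} D.~R. Sheehy, \emph{Linear-size approximations to the Vietoris--Rips filtration}, Discrete Comput. Geom., 49 (2013).

\bibitem{SS} D.~A. Spielman and N.~Srivastava, \emph{Graph sparsification by effective resistances}, SIAM J. Comput., 40 (2011).

\bibitem{Tropp} J.~A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012).

\bibitem{WY} D.~P. Woodruff and T.~Yasuda, \emph{High-dimensional geometric streaming in polynomial space}, arXiv:2204.03790, 2022.

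\bibitem{Yao} A.~C. Yao, \emph{On constructing minimum spanning trees in $k$-dimensional spaces and related problems}, SIAM J. Comput., 11 (1982).

\end{thebibliography}
\end{document}
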